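# Logarithmically Many Restarts Solve Coherently Oriented Separable Generalized Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Billups and Ferris proved that a path-following algorithm finds a zero of any coherently oriented piecewise affine map in finitely many steps, and they applied it to affine generalized equations $0\in Az-a+T(z)$. For separable maps with $k$ pieces in each of $n$ coordinates, their algorithm can take $k^n$ steps. We show that for every coherently oriented separable map it suffices to run the algorithm at most $1+n\log_2k$ times, on interpolants with at most $10n+1$ pieces per coordinate. A recursive version finds the exact zero by solving $O(11^n\log k)$ linear systems. Both methods are deterministic, and the bounds do not depend on the numerical data. For fixed $n$, the number of breakpoints examined has optimal order. It follows that such systems, even with exponentially many breakpoints given by an oracle, are equivalent to the P-matrix linear complementarity problem under polynomial-time Turing reductions. We also give bounds for maps that are only partly separable, and we extend the bound on restarts to separable polyhedral $T$ with a sufficient matrix $A$.

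## 1 Introduction

We study the work needed to solve the affine generalized equation

$$0\in Az-a+T(z), \tag{1}$$

where $A\in\mathbb R^{n\times n}$, $a\in\mathbb R^n$, and $T$ is a polyhedral maximal monotone multifunction. With $P_T:=(I+T)^{-1}$, the solutions of (1) are the points $P_T(x)$ for which $x$ is a zero of the piecewise affine *$T$-map*

$$A_T(x):=AP_T(x)+x-P_T(x)-a.$$

Following a path through the cells of a piecewise affine map is a classical way to find a zero [8, 16]. Billups and Ferris [2, Theorem 2.5] proved that their version, Algorithm AGE, reaches a zero of every coherently oriented map in finitely many steps. They verified coherent orientation when $A$ is a P-matrix and $T$ is *separable*, that is, a product of one-dimensional multifunctions. When $T$ is a normal cone, finite termination is known for other matrix classes as well [4, 17].

Suppose that $T$ is separable and that the graph of each factor has $k$ edges. There are then $k^n$ cells, and we shall see that AGE may visit all of them. Nested bisection, as used for piecewise linear contractions in [10], lowers the count to $(1+\log k)^n$ linear systems. For the related P-matrix generalized linear complementarity problem, Gärtner, Matoušek, Rüst and Škovroň [13] obtained expected linear time when the number of blocks is fixed. Borzechowski et al. [3] reduced that problem to the P-matrix linear complementarity problem (P-LCP), in time polynomial in the block sizes. We know of no earlier bound of the form $f(n)\log k$ for coherently oriented separable maps, and of no general reduction to P-LCP that is polynomial in $n$ and $\log k$.

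This paper proves both. Our method replaces each one-dimensional function by an interpolant, solves the resulting problem, and refines the intervals in which its solution falls. The coarse solution may be far from the true one. We show, however, that *in at least one coordinate that is still inexact, the two lie in the same interval*. The algorithm never identifies this coordinate, but its existence limits the number of restarts to about $n\log k$. The interpolants can be kept to a size independent of $k$. Applying this reduction recursively to groups of coordinates gives the bound $O(11^n\log k)$.

Several ingredients have predecessors.

- Successive piecewise linear approximation is well established in separable convex optimization [1, 15, 18]. There an objective function is available, and the bounds in [15] involve subdeterminants and an accuracy.
- Our weighting rule adapts Clarkson's reweighting method [6], which was extended beyond optimization problems in [13].
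- Nesting solvers for groups of coordinates is the product construction of Szabó and Welzl [21]. Versions for contractions appear in [5, 11].
- Two recent papers treat one particular separable system with exponentially many breakpoints, arising from the problem ARRIVAL. Haslebacher, Hoang and Skomra [14] encode it as a single P-LCP, using a gadget for its step functions. Fan and Kim [9] give a polynomial algorithm that uses hybrid systems, in which stretches of those functions are replaced by averaged affine pieces.

Our main theorem applies to any coherently oriented map in which some coordinates separate, and the saving is in those coordinates. It does not improve on [2] when no coordinate separates, and it does not give a faster method for P-LCP itself.

Section 2 contains the algorithm and the main theorem. Section 3 applies them to the $T$-map, and Section 4 gives the reduction to P-LCP. Section 5 treats sufficient matrices, for which coherent orientation can fail. Section 6 contains lower bounds.

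Throughout, $\log$ has base 2, $\|\cdot\|$ is the maximum norm or the matrix norm it induces, $e_i$ is the $i$th unit vector, and $t_+:=\max\{t,0\}$. We write $A_{\cdot i}$ for the $i$th column of $A$, and $\operatorname{dom}T$ and $\operatorname{rge}T$ for the domain and range of $T$.

## 2 Algorithm for Finding Zeros of $\mathcal M$-PA Maps on Product Cells

We begin by describing the maps to which the algorithm applies.

**Definition 2.1 (coherent orientation)** *A* covering *of $\mathbb R^n$ is a finite collection $\mathcal M$ of $n$-dimensional convex polyhedra, called* cells, *with disjoint interiors and union $\mathbb R^n$. A function is* $\mathcal M$-PA *if it is affine on every cell. An $\mathcal M$-PA map $G:\mathbb R^n\to\mathbb R^n$ is* coherently oriented *if the determinants of its linear parts all have the same nonzero sign.*

Under such a map almost every point has the same number $D\ge1$ of preimages (Lemma 2.5). We call $D$ the *degree* of $G$.

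**Definition 2.2 (product covering)** *Let $1\le m\le n$ and write $x=(x_1;\dots;x_m;x^0)$ with $x^0\in\mathbb R^{n-m}$. For $i\le m$, let* breakpoints *$\xi_{i1}<\dots<\xi_{i,k_i-1}$ divide $\mathbb R$ into $k_i\ge1$ closed intervals, called* pieces. *Let $\mathcal M_0$ be any covering of $\mathbb R^{n-m}$, with $N_0$ cells. The* product covering *consists of all products of one piece for each $i\le m$ and one cell of $\mathcal M_0$. It has $N_0K$ cells, where $K:=k_1\cdots k_m$. If $m=n$, we set $N_0=1$ and call the maps that are affine on these cells* separable.

If $G$ is affine on the cells of a product covering, then

$$G(x)=\sum_{i=1}^m g_i(x_i)+H(x^0), \tag{2}$$

where $g_i:\mathbb R\to\mathbb R^n$ is affine on each piece and $H$ is $\mathcal M_0$-PA. To see this, write $x=(t,u)$, with $t=x_i$ and $u$ the other variables. The difference $G(t,u)-G(t',u)-G(t,u')+G(t',u')$ vanishes when all four points lie in one cell. Subdividing $[t,t']$ and $[u,u']$ shows that it always vanishes. Applying this for each $i$ gives (2).

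The algorithm is given $H$, the numbers $k_i$, and each $g_i$ on its unbounded pieces. It obtains the other data by *reads*. A read of $(i,j)$ returns $\xi_{ij}$ and $g_i(\xi_{ij})$.

**Definition 2.3 (interpolant)** *Let $S=(S_1,\dots,S_m)$, where $S_i$ is a set of breakpoints of coordinate $i$ that includes the first and the last if $k_i\ge2$. A* gap *is an open interval between consecutive points of $S_i$ that contains at least one breakpoint. Let $g_i^S$ agree with $g_i$ outside the gaps and be affine on the closure of each gap. The* interpolant *$G^S$ is obtained from (2) by replacing each $g_i$ by $g_i^S$.*

Thus the closure of a gap consists of at least two pieces. The restarted algorithm, RAGE, appears in Figure 1. It can use either a bisection rule (B) or a weighting rule (W).

---

**Figure 1: Algorithm RAGE**

Given a coherently oriented map (2) and, for Rule W, a positive integer $r$.

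1) **[Initialization]** *Rule B:* let each $S_i$ consist of the first and last breakpoints. *Rule W:* give every piece weight 1.

Repeat the following *round*.

2) **[Rule W only]** For each $i$, rebuild $S_i$ as follows. Let $W_i$ be the total weight in coordinate $i$. For $\ell=0,\dots,r$, mark the first piece at which the cumulative weight from the left is at least $\ell W_i/r$. Let $S_i$ be the set of finite endpoints of these pieces.

3) Find a zero $x$ of $G^S$ by Algorithm AGE.

4) Let $J_i$ be the gap containing $x_i$, or $J_i:=\emptyset$ if there is none. If every $J_i$ is empty, **return** $x$.

5) For each $i$ with $J_i\ne\emptyset$:
   - *Rule B:* if $J_i$ has $\ell$ pieces, add to $S_i$ the breakpoint that follows the first $\lfloor\ell/2\rfloor$ of them.
   - *Rule W:* multiply the weight of every piece of $J_i$ by 4.

---

We make three comments.

1. If every $J_i$ is empty, then $G(x)=G^S(x)=0$. The output is therefore an exact zero.

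2. The bounds on the number of rounds hold for any choice of zero in step 3, so another solver may replace AGE.

3. The weights need not be stored individually. After $t$ rounds, those of coordinate $i$ form a step function of the piece index with at most $2t+1$ steps, and $W_i\le4^tk_i$. Hence steps 2 and 5 take time polynomial in $m,r,t$ and $\log K$. Only breakpoints in the sets $S_i$ are read.

The rest of this section proves the following theorem.

**Theorem 2.4** *Let $\mathcal M$ be a product covering and let $G$ be a coherently oriented $\mathcal M$-PA map of degree $D$. Then $D\le N_0$; in particular, $D=1$ if $G$ is separable. Moreover:*

*(a) With Rule B, Algorithm RAGE finds a zero of $G$ in at most $1+D\sum_i\lceil\log k_i\rceil$ rounds.*

*(b) With Rule W and $r\ge5mD$, it finds a zero in at most $1+D\log K$ rounds, and every $g_i^S$ has at most $2r+1$ pieces. The total number of steps of AGE is at most*
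$$(1+D\log K)\,N_0\,(2r+1)^m.$$

*(c) Let $k\ge2$ and $k_i\le k$ for all $i$. Whatever the value of $D$, a zero of $G$ can be found deterministically by solving $O(11^mN_0\log k)$ linear systems of order $n$. The implied constant is absolute.*

**Proof (Outline)** Lemmas 2.5 and 2.6 show that every interpolant is coherently oriented and has degree $D$. Lemma 2.7 supplies $D$ fixed points such that, in each unsuccessful round, some $J_i$ contains the $i$th coordinate of one of them. Lemma 2.8 converts this into the bounds on rounds, and Lemma 2.9 gives the recursion for (c). $\square$

The first lemma is standard; see Schramm [20] for the count of preimages. We include a proof using the Brouwer degree.

**Lemma 2.5** *A coherently oriented map $G$ is open and surjective, and each point has finitely many preimages. There is an integer $D\ge1$ such that every point outside a finite union of hyperplanes has exactly $D$ preimages. If $\hat G$ is coherently oriented and $\hat G-G$ is bounded, then $\hat G$ has the same $D$.*

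**Proof** Each cell contains at most one preimage of a given point. Since there are finitely many linear parts, all invertible, $\|G(x)\|\to\infty$ as $\|x\|\to\infty$. The Brouwer degree of $G$ over $b$ is therefore defined and independent of $b$.

Call $b$ generic if it avoids the hyperplanes spanned by the images of the facets of the cells. All preimages of a generic $b$ contribute the same sign to the degree. Their number is thus a constant $D$. It is positive because the image of $G$ has interior, and so $G$ is surjective. If $\hat G-G$ is bounded, the linear homotopy between the two maps is proper and preserves the degree.

Finally, let $U$ be an open ball about $x$ whose closure contains no other preimage of $G(x)$. Let $V$ be an open ball about $G(x)$ that misses $G(\partial U)$. The set $V\cap G(U)$ has interior, so it contains a generic point. The degree of $G$ on $U$ is nonzero over that point, and hence over all of $V$. Thus $V\subset G(U)$, and $G$ is open. $\square$

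Let $C_i\subset\mathbb R^n$ be the convex hull of the slopes of $g_i$. Let $B^\sigma$ be the linear part of $H$ on $\sigma\in\mathcal M_0$.

**Lemma 2.6** *If each $g_i$ in (2) is replaced by a continuous piecewise affine function with slopes in $C_i$, the resulting map is coherently oriented. It is one-to-one on $\mathbb R^m\times\sigma$ for each $\sigma\in\mathcal M_0$. In particular, $D\le N_0$, and every interpolant is coherently oriented with degree $D$.*

**Proof** Let $v_i\in C_i$. By multilinearity, $\det[v_1,\dots,v_m,B^\sigma]$ is a convex combination of determinants of linear parts of $G$, so it has their common sign.

Difference quotients of the new functions also lie in the sets $C_i$. The difference of the values at $x,y\in\mathbb R^m\times\sigma$ is therefore $[v_1,\dots,v_m,B^\sigma](x-y)$ for some $v_i\in C_i$. This proves injectivity there, and hence $D\le N_0$.

The slopes of $g_i^S$ are difference quotients of $g_i$, and $G^S-G$ is bounded. The last assertion now follows from Lemma 2.5. $\square$

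By [2, Theorem 2.5], step 3 therefore always succeeds. The next lemma is the main step of the analysis.

**Lemma 2.7** *There is a set $Y$ of $D$ points, depending only on $G$ and $\mathcal M$, with the following property. Let $x$ be a zero of any interpolant $G^S$, and define $J_1,\dots,J_m$ as in step 4. If these sets are not all empty, then $y_i\in J_i$ for some $y\in Y$ and some $i$.*

**Proof** There are finitely many interpolants, including $G$ itself, and each has finitely many zeros. Choose $\delta>0$ smaller than every nonzero distance $|x_i-\xi_{ij}|$, where $x$ ranges over all these zeros.

By openness, the following holds for all sufficiently small $b$: each zero of each interpolant lies within $\delta$ of a preimage of $b$ under that interpolant. Choose such a $b$ that has exactly $D$ preimages under every interpolant. Put $Y:=G^{-1}(b)$.

Given $S$ and $x$, let $\hat S_i$ consist of *all* breakpoints of coordinate $i$ outside $J_i$. Then $g_i^{\hat S}$ equals $g_i^S$ on $J_i$ and equals $g_i$ elsewhere. If $J_i=\emptyset$, then $g_i^S(x_i)=g_i(x_i)$. It follows that $G^{\hat S}(x)=G^S(x)=0$. Hence there is a point $x'$ within $\delta$ of $x$ with $G^{\hat S}(x')=b$. By the choice of $\delta$, we have $x_i'\in J_i$ whenever $J_i\ne\emptyset$.

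Suppose that $y_i\notin J_i$ for all $y\in Y$ and all $i$. Then $G^{\hat S}(y)=G(y)=b$ for every $y\in Y$. Also $x'\notin Y$, because some $J_i$ is nonempty. Thus $b$ has at least $D+1$ preimages under $G^{\hat S}$, a contradiction. $\square$

**Lemma 2.8** *Let $Y$ be a set of $D$ points. Suppose that in every round that does not return, $y_i\in J_i$ for some $y\in Y$ and some $i$. Then the bounds on rounds and pieces in Theorem 2.4(a) and (b) hold.*

**Proof** Under Rule B, let $\ell(y,i)$ be the number of pieces of the gap containing $y_i$, or 1 if there is no such gap. These numbers never increase. If $y_i\in J_i$, step 5 replaces $\ell=\ell(y,i)\ge2$ by at most $\lceil\ell/2\rceil$. The nonnegative integer $\sum_{y,i}\lceil\log\ell(y,i)\rceil$ therefore decreases in each round that does not return. Its initial value is at most $D\sum_i\lceil\log k_i\rceil$.

Under Rule W, at most $r+1$ pieces are marked in each coordinate, including the first and the last. They are separated by at most $r$ runs of unmarked pieces, so $g_i^S$ has at most $2r+1$ pieces.

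Every gap is one of these runs, lying between the marks for $\ell$ and $\ell+1$, say. The cumulative weight is at least $\ell W_i/r$ just before the run, and it is less than $(\ell+1)W_i/r$ at the end of the run. The gap thus has weight less than $W_i/r$, and step 5 multiplies $W_i$ by at most $1+3/r$.

For each $y\in Y$ and each $i$, fix a piece containing $y_i$, and let $w(y,i)$ be its current weight. Put

$$\Phi:=\prod_{y\in Y}\prod_{i=1}^m\frac{w(y,i)}{W_i}\le1 .$$

Initially $\Phi=K^{-D}$. In a round that does not return, at least one numerator is multiplied by 4 and none decreases. The product of the denominators is multiplied by at most

$$(1+3/r)^{mD}\le e^{3/5}<2.$$

Hence $\Phi$ at least doubles, and there are at most $D\log K$ such rounds. $\square$

To finish (b), we check that a run of AGE visits no cell twice. The proof of [2, Theorem 2.5] shows that AGE visits the same cells as it would for a perturbed equation $G^S(x)+\mu Bd=p$, with $B,d,p$ fixed, along whose path $\mu$ strictly decreases. Within one cell, the solutions of this equation form an interval of a line parametrized by $\mu$. A step ends at the point of this interval with least $\mu\ge0$, so the path cannot return to the cell. A run therefore takes at most $N_0(2r+1)^m$ steps.

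We turn to (c). Consider a coherently oriented separable map and a set $\alpha$ of at most $s$ coordinates, each having at most $k$ pieces. A *call* replaces each $g_i$, $i\in\alpha$, by a specified affine function with slope in $C_i$, and returns the zero of the resulting map. This zero exists and is unique by Lemmas 2.5 and 2.6.

Let $Q(s,k)$ be the least number of calls with which a deterministic procedure, examining only the functions $g_i$ with $i\in\alpha$, can always find the zero of the original map. All the procedures used below are explicit.

**Lemma 2.9** *For all positive integers $s,s',k$,*

$$Q(1,k)\le\lfloor\log k\rfloor+1, \tag{3}$$
$$Q(s+s',k)\le Q(s,k)\,Q(s',k), \tag{4}$$
$$Q(s,k)\le(1+s\log k)\,Q(s,10s+1). \tag{5}$$

*Consequently $Q(m,k)=O(11^m\log k)$ for $k\ge2$.*

**Proof** For (3), let $\alpha=\{i\}$ and let $y$ be the required zero. Make a call with the affine function $h$ that agrees with $g_i$ on a chosen piece, and let $x$ be the answer. If $x_i$ lies in that piece, then $x=y$.

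Suppose that $x_i$ exceeds the right endpoint $\beta$ of the piece. Replace $g_i$ by the function equal to $g_i$ on $(-\infty,\beta]$ and to $h$ on $[\beta,\infty)$. The resulting map is one-to-one and vanishes at $x$. If $y_i\le\beta$, it would also vanish at $y\ne x$. Hence $y_i>\beta$. The other side is symmetric, and binary search over the pieces gives (3).

For (4), split $\alpha$ into two sets. Run the procedure for the first set, and answer each of its calls by running the procedure for the second.

For (5), use Rule W with $r=5s$ on the coordinates in $\alpha$, placing the other coordinates in $x^0$. The degree is 1, so there are at most $1+s\log k$ rounds. Step 3 can be carried out with $Q(s,10s+1)$ calls for $G^S$. These are also calls for $G$, since the slopes of $g_i^S$ lie in $C_i$.

Now put $s_0:=25$, $s_{j+1}:=s_j^2$ and $q_j:=Q(s_j,10s_j+1)$. By (3) and (4), $q_0\le Q(1,251)^{25}\le8^{25}$. For $s\ge25$ we have $1+s\log(10s^2+1)\le s^2$, so (4) and (5) give

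$$q_{j+1}\le Q(s_j,10s_j^2+1)^{s_j}\le(s_j^2q_j)^{s_j}.$$

Thus $q_{j+1}^{1/s_{j+1}}\le s_j^{2/s_j}q_j^{1/s_j}$, and for every $j$,

$$q_j^{1/s_j}\le8\exp\Big(\sum_{\ell\ge0}\frac{2\ln s_\ell}{s_\ell}\Big)<8e^{0.28}<10.6 .$$

For $m\ge625$, let $s$ be the largest $s_j$ not exceeding $\sqrt m$. Then $s>m^{1/4}$. Using (4) and (5) again,

$$Q(m,10m+1)\le\Big[(1+s\log(10m+1))\,10.6^{\,s}\Big]^{\lceil m/s\rceil}\le10.6^{\,m}\,e^{O(m^{3/4}\log m)}.$$

For $m<625$, the left side is bounded by an absolute constant. A final application of (5) gives $Q(m,k)=O(11^m\log k)$. $\square$

For each $\sigma\in\mathcal M_0$, replace $H$ in (2) by the affine function that agrees with it on $\sigma$. This gives a coherently oriented separable map $G_\sigma$ whose last $n-m$ coordinates have one piece each. For $\alpha=\{1,\dots,m\}$, a call is then a linear system of order $n$.

Compute the zero of each $G_\sigma$ by Lemma 2.9, and return one that satisfies $x^0\in\sigma$. Such a point is a zero of $G$. One must occur, because $G$ has a zero in some $\mathbb R^m\times\sigma$, and that point is the unique zero of $G_\sigma$. This completes the proof of Theorem 2.4.

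## 3 Interpolating the $T$-map

We now interpret the algorithm for (1). Let $T=T_1\times\dots\times T_m\times T_0$, where every factor is polyhedral and maximal monotone and $T_1,\dots,T_m$ are one-dimensional. The resolvent of $T_0$ is piecewise affine [2, Theorem 3.4]. Let $\mathcal M_0$ be a covering on whose cells it is affine.

For $1\le i\le m$, the graph of $T_i$ is a polygonal line with, say, $k_i$ edges, counting the unbounded ones. A vertex $(z,w)$ corresponds to the breakpoint $z+w$ of the resolvent $P_i:=(1+T_i)^{-1}$, at which $P_i$ has the value $z$. The $T$-map has the form (2), with

$$g_i(t)=P_i(t)A_{\cdot i}+(t-P_i(t))e_i.$$

A read therefore needs only one vertex of one graph.

The resolvents of one-dimensional maximal monotone multifunctions are exactly the nondecreasing nonexpansive functions on $\mathbb R$. Hence the interpolant $P_i^S$ of $P_i$ is the resolvent of a maximal monotone $T_i^S$. Its graph joins the selected vertices by chords and keeps the unbounded edges. With $T^S:=T_1^S\times\dots\times T_m^S\times T_0$, we have

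$$(A_T)^S=A_{T^S},\qquad \operatorname{dom}T^S=\operatorname{dom}T,\qquad\operatorname{rge}T^S=\operatorname{rge}T. \tag{6}$$

Each round thus solves an equation of the form (1), with the same $A$ and $a$.

**Corollary 3.1** *If $A_T$ is coherently oriented, then (1) can be solved within the bounds of Theorem 2.4. In particular, let $A$ be a P-matrix and let $T$ be separable, with at most $k\ge2$ edges in each graph. Then (1) can be solved by at most $1+n\log k$ runs of AGE on problems with at most $10n+1$ edges in each graph, or by $O(11^n\log k)$ linear systems.*

**Proof** A zero $x$ of $A_T$ gives the solution $P_T(x)$ by [2, Theorem 3.1]. For a P-matrix and separable $T$, the $T$-map is coherently oriented by [2, Theorem 5.4]. $\square$

## 4 Separable Maps and Linear Complementarity

A P-LCP is the instance of (1) in which every $T_i$ is the normal cone to $\mathbb R_+$, so that $k=2$. The next result shows that this case is as hard as the general separable case, even when $k$ is exponentially large.

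**Theorem 4.1** *Let $G$ be coherently oriented and separable, with at most $k$ pieces per coordinate. Its zero can be found by solving at most $1+n\log k$ P-LCPs, each of order at most $10n^2$. If all given data and answers to reads are rationals of length at most $L$, the remaining work is polynomial in $n$, $\log k$ and $L$.*

**Proof** Use Rule W with $r=5n$. By Theorem 2.4(b) and the comments following Figure 1, it suffices to express $G^S(x)=0$ as a P-LCP with one variable for each selected breakpoint.

Renumber the selected breakpoints as $\xi_{ij}$, and let $v_{i1},v_{i2},\dots$ be the successive slopes of $g_i^S$. Then, for a constant vector $b$,

$$G^S(x)=Bx+b+Vu,\qquad u_{ij}=(x_i-\xi_{ij})_+,$$

where $B=[v_{11},\dots,v_{n1}]$ and column $(i,j)$ of $V$ is $v_{i,j+1}-v_{ij}$. The definition of $u$ is equivalent to

$$u_{i1}=(x_i-\xi_{i1})_+,\qquad u_{ij}=\big(u_{i,j-1}-(\xi_{ij}-\xi_{i,j-1})\big)_+\quad(j\ge2).$$

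Write these equations as $u=(Ex+Zu-c)_+$, where $Z$ is strictly lower triangular. Substituting $x=-B^{-1}(b+Vu)$ gives

$$u\ge0,\qquad Mu+q\ge0,\qquad u^\top(Mu+q)=0,$$

with $M=I-Z+EB^{-1}V$ and $q=c+EB^{-1}b$.

For an index set $\alpha$, the identity $\det(I+XY)=\det(I+YX)$ yields

$$\det M_{\alpha\alpha}=\frac{\det\big(B+V_{\cdot\alpha}(I-Z_{\alpha\alpha})^{-1}E_{\alpha\cdot}\big)}{\det B}.$$

Let $\ell_i\ge0$ be the largest integer such that $(i,1),\dots,(i,\ell_i)$ all belong to $\alpha$. Column $i$ of $(I-Z_{\alpha\alpha})^{-1}E_{\alpha\cdot}$ is the indicator vector of these $\ell_i$ indices. Column $i$ of the matrix in the numerator therefore telescopes to $v_{i,\ell_i+1}$. Since $G^S$ is coherently oriented, the quotient is positive. Thus $M$ is a P-matrix. $\square$

Polyhedrality can be dropped if an approximate zero is acceptable. For a P-matrix $A$, let $\gamma$ be an upper bound on $\|(A\Delta+I-\Delta)^{-1}\|$ over all diagonal matrices $\Delta$ with entries in $[0,1]$. The determinant of $A\Delta+I-\Delta$ is a convex combination of principal minors of $A$, counting the empty minor as 1. Hence $\gamma$ can be taken finite. For rational $A$, Cramer's rule gives a bound whose logarithm is polynomial in the length of $A$.

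**Corollary 4.2** *Let $A$ be a P-matrix, and let $T$ be any separable maximal monotone multifunction whose resolvents $P_i$ can be evaluated exactly. Given $\epsilon>0$, put $h:=\epsilon/(1+\|A\|)$ and $p:=\lceil\gamma\|A_T(0)\|/h\rceil$. A point $x$ with $\|A_T(x)\|\le\epsilon$ can be found by solving at most $1+n\log(2p+2)$ P-LCPs of order at most $10n^2$.*

**Proof** Interpolate each $P_i$ at the points $jh$, $|j|\le p$, and extend it by constants. This defines a separable polyhedral maximal monotone $\tilde T$ whose resolvents have $2p+2$ pieces. Find the zero $x$ of $A_{\tilde T}$ by Theorem 4.1.

We have $A_{\tilde T}(x)-A_{\tilde T}(0)=(A\Delta+I-\Delta)x$ for some $\Delta$ as above, and $A_{\tilde T}(0)=A_T(0)$. Hence $\|x\|\le ph$. Each $x_i$ thus lies within the grid, so $\|P_T(x)-P_{\tilde T}(x)\|\le h$. It follows that $\|A_T(x)\|\le\|A-I\|h\le\epsilon$. $\square$

## 5 Sufficient Matrices

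For separable $T$, the bounds on rounds also hold in a setting where the $T$-map may have singular pieces.

**Definition 5.1 ([7])** *A matrix $A$ is* column sufficient *if $u_i(Au)_i\le0$ for all $i$ implies $u_i(Au)_i=0$ for all $i$. It is* sufficient *if both $A$ and $A^\top$ are column sufficient.*

This class contains the P-matrices and all matrices with $u^\top Au\ge0$ for every $u$. The following lemma adapts the argument for complementarity problems in [7].

**Lemma 5.2** *Let $A$ be sufficient and let $T$ be separable, polyhedral and maximal monotone. Then (1) has a solution if and only if $a\in A\operatorname{dom}T+\operatorname{rge}T$.*

**Proof** Necessity is clear. For sufficiency, write $T=\partial f$, where $f$ is separable, closed, convex and piecewise linear-quadratic. Its conjugate $f^*$ has the same properties, with $\operatorname{dom}f=\operatorname{dom}T$ and $\operatorname{dom}f^*=\operatorname{rge}T$. The function

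$$f(z)+f^*(a-Az)-\langle z,a-Az\rangle$$

is nonnegative. Its domain is nonempty and is a finite union of polyhedra, on each of which the function is quadratic. A quadratic that is bounded below on a nonempty polyhedron attains its minimum there [12]. So there is a minimizer $z$. Put $w:=a-Az$.

The sum and affine chain rules for subdifferentials of convex piecewise linear-quadratic functions need no constraint qualification [19, 10.22]. Optimality therefore gives $w'\in T(z)$ and $z'\in T^{-1}(w)$ with

$$w'-w=A^\top(z'-z).$$

Monotonicity of $T_i$ at $(z_i,w_i')$ and $(z_i',w_i)$ gives $(z_i'-z_i)(w_i'-w_i)\le0$ for every $i$. Since $A^\top$ is column sufficient, all these products vanish. For each $i$, either $z_i'=z_i$ or $w_i'=w_i$, and in both cases $w_i\in T_i(z_i)$. Thus $z$ solves (1). $\square$

We now modify Algorithm RAGE in two ways. In step 3, use any method that finds a zero of $A_{T^S}$ or reports that none exists. In step 4, also set $J_i:=\emptyset$ when $P_i^S$ has slope 0 or 1 on the gap containing $x_i$.

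**Theorem 5.3** *Let $A$ and $T$ be as in Lemma 5.2. If the problem in the first round has no solution, then neither does (1). Otherwise the modified algorithm finds a zero of $A_T$. It takes at most $1+\sum_i\lceil\log k_i\rceil$ rounds with Rule B, and at most $1+\log K$ rounds with Rule W and $r=5n$.*

**Proof** By (6) and Lemma 5.2, either all interpolants of $A_T$ have zeros or none does. Assume the former, and fix a zero $y$ of $A_T$.

All slopes of $P_i$ lie in $[0,1]$. If a chord has slope 0 or 1, then $P_i$ coincides with that chord. Hence $P_i^S(x_i)=P_i(x_i)$ whenever $J_i=\emptyset$, and any point returned is a zero of $A_T$.

Consider a round that does not return, and suppose that $y_i\notin J_i$ for all $i$. Define $\hat S$ as in Lemma 2.7. Both $x$ and $y$ are zeros of $A_{T^{\hat S}}$. Put

$$u:=P_{T^{\hat S}}(x)-P_{T^{\hat S}}(y),\qquad v:=x-y-u.$$

Then $v=-Au$, and $u_iv_i\ge0$ for all $i$ by monotonicity. Column sufficiency gives $u_iv_i=0$ for all $i$.

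Now choose $i$ with $J_i\ne\emptyset$. The segment from $x_i$ to $y_i$ meets $J_i$ in an interval of positive length, on which $P_i^{\hat S}$ has slope strictly between 0 and 1. Hence $u_iv_i>0$, a contradiction. Lemma 2.8 therefore applies with $Y=\{y\}$. $\square$

The optimality conditions for a piecewise linear-quadratic program in [2, Section 6] have the form (1) with a skew-symmetric matrix, and their $T$-map need not be coherently oriented. Theorem 5.3 covers them when the two convex functions in the program are separable.

## 6 Lower Bounds

We first show that a single run of AGE can be as long as the number of cells allows.

**Proposition 6.1** *For every $n\ge1$ and $k\ge2$, there are a P-matrix $A$, a vector $a$, a separable $T$ with $k$ edges in each graph, and an admissible start from which AGE takes $k^n$ steps.*

**Proof** Let $\rho$ be the continuous function with $\rho(t)=t$ for $t\le1$ whose slope alternates between $1$ and $-1$ at $1,\dots,k-1$. It maps each $[j-1,j]$, $1\le j\le k$, affinely onto $[0,1]$. Take $P_i(t):=(t+\rho(t))/2$.

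Let $Z$ have ones on its first subdiagonal and zeros elsewhere, and put

$$\Lambda:=I+kZ,\qquad A:=I-2k\Lambda^{-1}Z,\qquad a:=k\Lambda^{-1}e_1.$$

The matrix $A$ is unit lower triangular, so it is a P-matrix. With $\rho$ applied componentwise,

$$\Lambda A_T(x)=x-kZ\rho(x)-ke_1.$$

Let $B$ be the linear part of $A_T$ on the cell $(-\infty,1]^n$. Let $d:=c\,(1;k;\dots;k^{n-1})$, where $c>0$ normalizes $d$. Then $-d$ is interior to the recession cone of this cell, and $\Lambda Bd=ce_1$. AGE follows the curve $A_T(x)+\mu Bd=0$ from large $\mu$ down to $\mu=0$. This curve is

$$x_1=k-c\mu,\qquad x_{i+1}=k\rho(x_i)\quad(1\le i<n).$$

Given $j_1,\dots,j_n\in\{1,\dots,k\}$, choose $x_n\in(j_n-1,j_n)$ and solve backwards for $x_i\in(j_i-1,j_i)$. This gives a point of the curve with $0<\mu<k/c$. The path thus meets the interior of each of the $k^n$ cells. $\square$

For fixed $n$, both rules make $O(\log k)$ reads on a coherently oriented separable map. This order cannot be improved.

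**Proposition 6.2** *Let $k\ge3$. Any algorithm, possibly randomized, that always solves (1) for $A=I$ and separable $T$ with $k$ edges in each graph makes at least $n\log(k-2)$ expected reads on some instance.*

**Proof** Take $a=0$ and $c\in\{1,\dots,k-2\}^n$. For $1\le j\le k-1$, let the $j$th vertex of $T_i$ be $(j,j^2-k^2)$ if $j\le c_i$, and $(j,j^2)$ otherwise. Let the unbounded edges be horizontal; they do not depend on $c$.

The solution has $z_i\in(c_i,c_i+1)$, so it determines $c$. Each read has at most two possible answers. With its random choices fixed, the algorithm is therefore a binary decision tree that distinguishes $(k-2)^n$ instances. Its average depth is at least $n\log(k-2)$. Averaging over the random choices proves the claim. $\square$

Finally, call a set of simultaneous reads, at most one in each coordinate, a *stage*. On a coherently oriented separable map, Rule B uses at most $n\lceil\log k\rceil$ stages. For fixed $n$ and $k\to\infty$, this is optimal among deterministic algorithms, including the leading constant.

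**Proposition 6.3** *Let $k\ge4$. Any deterministic algorithm that finds the zero of every coherently oriented separable map with $k$ pieces per coordinate needs, in the worst case, at least*
$$n\big(\log(k-2)-\log(1+n\log k)\big)$$
*stages.*

**Proof** Let $t$ be the worst-case number of stages, and put $\lambda:=(k-2)/(t+1)$. We show that $t\ge n\log\lambda$. This gives the claim when $t\le n\log k$, and otherwise the claim is immediate. We may assume $\lambda>1$.

Use the breakpoints $1,\dots,k-1$ and maps with components

$$G_1(x)=\phi_1(x_1)-\tau_1,\qquad G_i(x)=\phi_i(x_i)-\psi_{i-1}(x_{i-1})\quad(i\ge2),$$

where $\tau_1=3/2$ and each $\phi_i$ is strictly increasing. Their linear parts are triangular with positive diagonal, so these maps are coherently oriented. On the unbounded pieces, let $\phi_i$ be the identity and $\psi_i$ be zero.

An adversary answers reads in phases $1,\dots,n$. Before phase $i$, it answers reads in coordinate $i$ with $\phi_i(j)=j$ and $\psi_i(j)=0$. At the start of phase $i$, this coordinate has consecutive known breakpoints $\alpha<\beta$ with $\beta-\alpha\ge\lambda$. The adversary takes the target $\tau_i:=\alpha+1/2$.

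During phase $i$, a read at $j\in(\alpha,\beta)$ receives a value $\phi_i(j)\ne\tau_i$ strictly between $\phi_i(\alpha)$ and $\phi_i(\beta)$. The value is chosen so that the solution of $\phi_i=\tau_i$ lies in the longer of $[\alpha,j]$ and $[j,\beta]$, which becomes the new $[\alpha,\beta]$. The value $\psi_i(j)$ is zero, except as described below. All other reads in coordinates $1,\dots,i$ are answered by linear interpolation of known values.

The phase ends in the stage in which $\beta-\alpha$ becomes 1. The solution $x_i^*\in(\alpha,\beta)$ of $\phi_i=\tau_i$ is then fixed. If $i<n$, the adversary chooses $\tau_{i+1}$, taking account of all reads in this stage. It then sets $\psi_i$ at the breakpoint just read so that $\psi_i(x_i^*)=\tau_{i+1}$. This is possible because $x_i^*$ is interior to $[\alpha,\beta]$.

While phase $i$ is unfinished, $(\alpha,\beta)$ contains an unread breakpoint. The answers are then consistent with maps whose zeros differ in coordinate $i$, so the algorithm cannot stop. A stage at most halves $\beta-\alpha$, so each of the $n$ phases lasts at least $\log\lambda$ stages. $\square$
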